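# A DIMENSION-FREE 1/k² RATE FOR THE DUAL BARRIER FORM OF CONVEX MIN-MAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sturm and Zhang added a logarithmic barrier with weight $\mu>0$ to the nonsmooth dual of a convex min-max problem. They proved, without a rate, that their method approaches the optimal barrier value along a subsequence. For $m$ functions bounded by one in absolute value, we give a different interior method that uses the same oracle. Its iterates converge, and after $k$ calls the best one has a certified error of $O(1/(\mu k^2))$, uniformly in $m$. For $\mu\le 1/m$ and accuracy $\epsilon\le 1/100$, its number of calls is optimal among deterministic methods up to an absolute constant. Only oracle calls are counted.

## 1. Introduction

Let $f_1,\dots,f_m$, $m\ge2$, be continuous convex functions on a compact convex set $\mathcal X\subset\Re^n$, and put $f:=(f_1,\dots,f_m)^T$. The problem

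$$(\mathrm P)\qquad \min_{x\in\mathcal X}\max_{1\le i\le m}f_i(x)$$

has the Lagrangian dual

$$(\mathrm D)\qquad \max_{y\in S}h(y),\qquad h(y):=\min_{x\in\mathcal X}y^Tf(x),$$

where $S$ is the unit simplex in $\Re^m$. The data are accessible only through an oracle which, given $y\in S$, returns a minimizer $x$ of $y^Tf(x)$ together with $f(x)$.

Sturm and Zhang [16] fix $\mu>0$ and replace (D) by

$$(\mathrm D_\mu)\qquad \max_{y\in S}h_\mu(y),\qquad h_\mu(y):=h(y)+\mu B(y),\qquad B(y):=\sum_{i=1}^m\log y_i .$$

This problem has a unique solution $y^*$. We call $h_\mu(y^*)-h_\mu(y)$ the *error* of $y$. After dividing $f$ and $\mu$ by a known bound, we assume throughout that

$$\|f(x)\|_\infty\le1\quad\text{for all }x\in\mathcal X. \tag{1}$$

The choice of $\mu$ in [16] then satisfies $\mu\le1/m$ whenever the accuracy sought in (D) is at most one.

The main theorem of [16] states that a scaled supergradient iteration satisfies $\limsup_k h_\mu(y^{(k)})=h_\mu(y^*)$. Frenk, Sturm and Zhang [6] extended that method to general linear constraints. For $\mu\le1/m$, general-purpose methods reach error $\epsilon$ in $(\mathrm D_\mu)$ within the following numbers of calls:

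- $O(\epsilon^{-2}\log m)$, by entropic mirror descent [1, 5];
- $O(1/(\mu\epsilon))$ up to a logarithm, by mirror descent that exploits strong concavity [5, 13];
- $O(m\log(2/\epsilon))$, by the center of gravity method (see [14]).

We determine the true order. Let

$$\nu:=\max\{\mu,m^{-3/2}\},\qquad \tau:=\frac1{\nu m^2},$$

so that $\tau\le m^{-1/2}\le\nu^{1/3}$. For $0<\epsilon\le1$ define the continuous function

$$N(\epsilon):=\begin{cases}\epsilon^{-2}\log_2\big(2\min\{m\epsilon^2,\ \epsilon^3/\nu\}\big)&\text{if }\epsilon>\nu^{1/3},\\ (\nu\epsilon)^{-1/2}&\text{if }\tau\le\epsilon\le\nu^{1/3},\\ m\log_2(2\tau/\epsilon)&\text{if }\epsilon<\tau.\end{cases} \tag{2}$$

Since $\log_2(2t)\le2\sqrt t$ for $t\ge1$, we always have

$$N(\epsilon)\le 2(\mu\epsilon)^{-1/2}. \tag{3}$$

We prove that $1+O(N(\epsilon))$ calls suffice for every $\mu>0$. If $\mu\le1/m$ and $\epsilon\le1/100$, every deterministic method needs a constant multiple of $N(\epsilon)$ calls.

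The main point is the middle range of (2), which opens up when $\mu>m^{-3/2}$. There the error decreases like $1/(\mu k^2)$, although $h_\mu$ is nonsmooth. For example, if $\mu=1/m$ and $\epsilon=m^{-1/2}$, the best of the three bounds above is $O(m\log m)$, whereas $N(\epsilon)=m^{3/4}$. Our iteration is not that of [16], and it requires far more arithmetic per call.

The closest recent work known to us is by Bullins, Guzmán, Martínez-Rubio and Molina [3]; see also [12]. They obtain the rate $1/k$, up to logarithms, for Euclidean Lipschitz functions on an $L_1$ ball. Section 5 explains the connection. Without a barrier, Grønlund, Larsen and Mathiasen [7], sharpening Klein and Young [10], found the order $\epsilon^{-2}\log(m\epsilon^2)$ for the number of terms in a primal solution. Their algorithm makes $O(\epsilon^{-2}\log m)$ calls.

We use the level sets of a cutting plane model, as in Lemaréchal, Nemirovskii and Nesterov [11]. We measure them by a weighted entropic analogue of the Wills functional [9], for which we prove an inequality of Grünbaum's type [8]. The barrier confines the level sets so tightly that each of their points has a measure bounded below independently of $m$.

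Superscripts count iterations and subscripts index coordinates. The all-one vector is $e$, and $Y,P,W$ are the diagonal matrices formed from $y,p,w$. The relative interior of $S$ is $\mathring S$, and $B=-\infty$ on $S\setminus\mathring S$. An unmarked norm is Euclidean. All constants in $O(\cdot)$ are absolute.

Section 2 describes the method and Section 3 analyzes it. Section 4 proves the lower bound, and Section 5 discusses limitations.

## 2. The entropic center method

Suppose that the oracle has been called at $y^{(1)}=e/m,\ y^{(2)},\dots,y^{(k)}\in\mathring S$, with answers $x^{(1)},\dots,x^{(k)}$. The model

$$H_k(y):=\min_{1\le j\le k}y^Tf(x^{(j)})+\mu B(y)$$

satisfies $H_k\ge h_\mu$. Let $p^{(k)}\in\mathring S$ be its maximizer on $S$. Let $\bar y^{(k)}$ be a query point with the largest value of $h_\mu$ so far, and put

$$l_k:=h_\mu(\bar y^{(k)}),\qquad \Delta_k:=H_k(p^{(k)})-l_k .$$

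The gap $\Delta_k$ is known to the method, is nonincreasing in $k$, and bounds the error of $\bar y^{(k)}$.

For positive vectors we use two divergences, both sums of nonnegative terms:

$$D(y,p):=\sum_i\Big(\frac{y_i}{p_i}-1-\log\frac{y_i}{p_i}\Big),\qquad I(y,w):=\sum_i\Big(y_i\log\frac{y_i}{w_i}-y_i+w_i\Big).$$

Their Hessians in $y$ are $Y^{-2}$ and $Y^{-1}$. For $y\in\mathring S$, the Cauchy–Schwarz inequality gives

$$v^TY^{-2}v\ge v^TY^{-1}v\ge\|v\|_1^2 . \tag{4}$$

In particular, $D(y,p)\ge\frac12\|y-p\|_1^2$ on $\mathring S$. As $B(y)-B(e/m)=-D(y,e/m)$, it follows from (1) that

$$\Delta_1\le\max_{0\le t\le2}\,(t-\mu t^2/2)\le\min\{2,\ 1/(2\mu)\}. \tag{5}$$

A small gap localizes the good dual points. It also provides a primal solution, in the usual Dantzig–Wolfe manner.

**Lemma 1** *If $y\in S$ and $H_k(y)\ge l_k$, then $D(y,p^{(k)})\le\Delta_k/\mu$. Moreover, the optimal multipliers of the model define a convex combination $\bar x^{(k)}$ of $x^{(1)},\dots,x^{(k)}$ with*

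$$\max_i f_i(\bar x^{(k)})-h(\bar y^{(k)})\le2(\Delta_k+m\mu).$$

PROOF.
Write $p=p^{(k)}$ and $\bar y=\bar y^{(k)}$. By optimality of $p$, there is a convex combination $\eta=\sum_j\lambda_jf(x^{(j)})$ such that $H_k(p)=\eta^Tp+\mu B(p)$ and $\eta+\mu P^{-1}e$ is a multiple of $e$. Multiplication by $p^T$ shows that

$$\eta+\mu P^{-1}e=(\eta^Tp+m\mu)e .$$

The first claim follows from

$$H_k(y)-H_k(p)\le\eta^T(y-p)+\mu(B(y)-B(p))=-\mu D(y,p).$$

Let $\bar x^{(k)}:=\sum_j\lambda_jx^{(j)}$. By convexity, for every $i$,

$$f_i(\bar x^{(k)})\le\eta_i\le\eta^Tp+m\mu=h(\bar y)+\Delta_k+m\mu+\mu(B(\bar y)-B(p)).$$

Since $2\log t\le t$, we have $B(\bar y)-B(p)\le D(\bar y,p)+m$. Now apply the first claim to $\bar y$. □

The center of a set depends on parameters $\rho>0$, $a\ge1$ and $q\in\mathring S$. On the positive orthant let

$$\pi(w):=\prod_{i=1}^m\frac{(a/q_i)^a}{\Gamma(a)}\,w_i^{a-1}\exp(-aw_i/q_i).$$

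This is a probability density with mean $q$, and it is log-concave because $a\ge1$.

For a nonempty compact convex set $C\subset\mathring S$, let $I(C,w):=\min_{y\in C}I(y,w)$. The minimizer $y_C(w)$ is unique and continuous in $w$. Define

$$Z(C):=\int\exp(-\rho I(C,w))\,\pi(w)\,dw,$$

$$c(C):=\frac1{Z(C)}\int y_C(w)\exp(-\rho I(C,w))\,\pi(w)\,dw .$$

We call $c(C)\in C$ the *entropic center* of $C$. We set $I(\emptyset,w):=\infty$ and $Z(\emptyset):=0$. The functional $Z$ is monotone under inclusion and is at most one.

The method works in stages $s=1,2,\dots$ with tolerances

$$\delta_0:=2,\qquad \delta_s:=\tfrac12\delta_{s-1}\min\{1,\ \delta_{s-1}/\tau\}.$$

Stage $s$ begins after some number $k_0$ of calls, with $\Delta_{k_0}\le\delta_{s-1}$. For $s=1$ this holds with $k_0=1$, by (5). Write

$$\delta:=\delta_s,\qquad \hat\delta:=\max\{\delta,\tau\},\qquad \rho:=256/\delta^2 .$$

The other two parameters are also fixed for the whole stage:

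- **(A)** If $\mu\le m^{-3/2}$ or $\delta\ge m\mu$, take $q:=e/m$ and $a:=1$.
- **(B)** Otherwise, take $q:=p^{(k_0)}$ and $a:=\max\{1,(\mu/\hat\delta^3)^{1/2}\}$.

As long as $\Delta_k>\delta$, the stage repeats the following steps.

1. Form the nonempty compact convex set $C_k:=\{y\in S: H_k(y)\ge l_k+\delta\}\subset\mathring S$.
2. Choose $z\in C_k$ with $\|z-c(C_k)\|_1\le\delta/4$, for instance $z=c(C_k)$.
3. Call the oracle at $y^{(k+1)}:=\arg\max_{y\in S}\{\mu B(y)-\|y-z\|_1\}$, and increase $k$ by one.

A stage may contain no calls. If $\Delta_k=0$ ever occurs, then $\bar y^{(k)}=y^*$, and we let all later iterates equal $y^*$.

Step 3 keeps the cuts bounded although $\nabla B$ is unbounded. It resembles the constraint reduction of Cutkosky and Orabona [4].

## 3. Convergence analysis

We first study one stage, with $\delta,\rho,a,q$ fixed. The next two lemmas show that every call reduces $Z(C_k)$ by a constant factor.

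**Lemma 2** *We have $y^{(k+1)}\in C_k$, and there is a vector $g$ with $\|g\|_\infty\le2$ such that*

$$C_{k+1}\subseteq\{y\in C_k:\ g^T(y-c(C_k))\ge\delta/2\}.$$

PROOF.
Write $\hat y=y^{(k+1)}$. Step 3 gives $\mu B(\hat y)-\|\hat y-z\|_1\ge\mu B(z)$. By (1) this implies $H_k(\hat y)\ge H_k(z)$, so $\hat y\in C_k$. The inclusion $C_{k+1}\subseteq C_k$ holds because $H_{k+1}\le H_k$ and $l_{k+1}\ge l_k$.

By optimality in Step 3, there is a vector $\sigma$ with $\|\sigma\|_\infty\le1$ and $\sigma^T(\hat y-z)=\|\hat y-z\|_1$ such that $\mu\nabla B(\hat y)-\sigma$ is a multiple of $e$. Put $g:=f(x^{(k+1)})+\sigma$. Then $\|g\|_\infty\le2$ and $g^T(\hat y-z)\ge0$. For $y\in C_{k+1}$, concavity of $B$ yields

$$\delta\le H_{k+1}(y)-h_\mu(\hat y)\le f(x^{(k+1)})^T(y-\hat y)+\mu(B(y)-B(\hat y))\le g^T(y-\hat y).$$

Hence $g^T(y-z)\ge\delta$. Finally, $|g^T(z-c(C_k))|\le\delta/2$. □

We shall use Prékopa's theorem [15]: if a nonnegative function of $(t,w)$ is log-concave, then its integral over $w$ is log-concave in $t$.

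**Lemma 3** *Let $C\subset\mathring S$ be nonempty, compact and convex, and let $\|g\|_\infty\le2$. Then $C^+:=\{y\in C: g^T(y-c(C))\ge\delta/2\}$ satisfies*

$$Z(C^+)\le\exp(-1/4)\,Z(C).$$

PROOF.
Let $C(t):=\{y\in C:g^Ty\le t\}$ and $F(t):=Z(C(t))/Z(C)$. Since $I$ is jointly convex, $I(C(t),w)$ is convex in $(t,w)$. By Prékopa's theorem, $F$ is log-concave.

Let $w$ be random with density $\exp(-\rho I(C,w))\pi(w)/Z(C)$. Let $\xi:=g^Ty_C(w)$, with distribution function $F_0$ and mean $t_0=g^Tc(C)$. If $\xi\le t$, then $I(C(t),w)=I(C,w)$, so $F\ge F_0$. Furthermore, $\Pr(F_0(\xi)\le t)\le t$ for $0\le t\le1$. Jensen's inequality therefore gives

$$\log F(t_0)\ge \mathrm E\log F(\xi)\ge \mathrm E\log F_0(\xi)\ge\int_0^1\log t\,dt=-1. \tag{6}$$

By (4) and the optimality of $y_C(w)$,

$$I(y,w)\ge I(C,w)+\tfrac12\|y-y_C(w)\|_1^2\quad\text{for }y\in C.$$

If $\xi\ge t_0+\delta/4$, every point of $C(t_0)$ has $L_1$ distance at least $\delta/8$ from $y_C(w)$. Otherwise the same is true of $C^+$. So for each $w$, passing from $C$ to one of these two sets increases $\rho I(\cdot,w)$ by at least $\rho\delta^2/128=2$. Integration yields

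$$Z(C(t_0))+Z(C^+)\le(1+\exp(-2))\,Z(C).$$

Combine this with (6) and $1+\exp(-2)-\exp(-1)<\exp(-1/4)$. □

Unlike volume, $Z$ is positive on single points. We now estimate $L(y):=-\log Z(\{y\})$.

**Lemma 4** *Let $y\in\mathring S$.*

*(i) For every $a\ge1$, $\ L(y)\le aD(y,q)+m\log(1+\rho/(am))$.*

*(ii) If $a=1$ and $q=e/m$, then $L(y)\le\rho\log(1+m/\rho)+m\log(1+\rho/m)$.*

*(iii) If $a=1$, then $L(y)\le2\rho+\rho\log(1+7D(y,q)/\rho)$.*

PROOF.
The integral factorizes. With $n_i:=\rho y_i$ we obtain $L(y)=\sum_iL_i$, where

$$\exp(-L_i)=y_i^{-n_i}\exp(n_i)\,\frac{(a/q_i)^a}{(\rho+a/q_i)^{n_i+a}}\,\frac{\Gamma(n_i+a)}{\Gamma(a)} .$$

Convexity of $\log\Gamma$ and the identity $\Gamma(t+1)=t\Gamma(t)$ imply $(\log\Gamma)'(t)\ge\log t-1/t$. Therefore

$$\log\frac{\Gamma(n_i+a)}{\Gamma(a)}\ge(n_i+a)\log(n_i+a)-a\log a-n_i-\log(1+n_i/a).$$

Substitution gives

$$L_i\le d_i(y_i)+\log(1+\rho y_i/a),\qquad d_i(t):=\rho t\log\frac t{q_i}-(\rho t+a)\log\frac{\rho t+a}{\rho q_i+a}. \tag{7}$$

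Here $d_i(q_i)=d_i'(q_i)=0$ and

$$d_i''(t)=\frac{\rho a}{t(\rho t+a)}\le\min\Big\{\frac a{t^2},\ \frac\rho t\Big\}.$$

Thus $d_i(y_i)$ is at most $a$ times the $i$-th term of $D(y,q)$, and at most $\rho$ times the $i$-th term of $I(y,q)$. The first bound and the concavity of the logarithm prove (i).

For $a=1$, inequality (7) implies

$$L_i\le\rho y_i\log\Big(1+\frac1{\rho q_i}\Big)+\log(1+\rho q_i), \tag{8}$$

after the negative term $n_i\log(n_i/(n_i+1))$ is dropped. This proves (ii).

For (iii), let $J:=\{i:y_i>2q_i\}$. If $i\notin J$, the $i$-th term of $I(y,q)$ is at most $q_i$, so (7) gives $L_i\le\rho(q_i+y_i)$. Using (8) on $J$, and then Jensen's inequality with weights $y_1,\dots,y_m$, we find

$$L(y)\le2\rho+\rho\sum_{i\in J}y_i\log\Big(1+\frac1{\rho q_i}\Big)\le2\rho+\rho\log\Big(1+\frac1\rho\sum_{i\in J}\frac{y_i}{q_i}\Big).$$

As $t\le7(t-1-\log t)$ for $t\ge2$, the last sum is at most $7D(y,q)$. □

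**Lemma 5** *Stage $s$ makes $O(N(\delta_s))$ calls.*

PROOF.
Suppose that the stage makes at least $t\ge1$ calls. Then $\delta<\Delta_1\le1/(2\mu)$. Since also $\delta\le1$, we have $\nu\delta\le1$, and so $N(\delta)\ge1$.

Take $y\in C_{k_0+t-1}$. Lemmas 2 and 3 give $Z(\{y\})\le\exp(-(t-1)/4)$, that is, $t\le1+4L(y)$. It remains to show that $L(y)=O(N(\delta))$.

*Case (A).* If $\mu\le m^{-3/2}$, then $\tau=\nu^{1/3}=m^{-1/2}$. If $\mu>m^{-3/2}$ and $\delta\ge m\mu$, then $\delta>\mu^{1/3}$ and $1\le m\delta^2\le\delta^3/\mu$. In both situations, (2) and Lemma 4(ii) give the following.

- If $m\delta^2\ge1$, then $N(\delta)=\delta^{-2}\log_2(2m\delta^2)$ and $L(y)\le\rho\log(1+m\delta^2)+\rho$.
- If $m\delta^2<1$, then $N(\delta)=m\log_2(2/(\delta\sqrt m))$ and $L(y)\le m+m\log(1+256/(m\delta^2))$.

*Case (B).* Now $\nu=\mu$ and $\delta<m\mu$. The definition of the tolerances gives $\delta_{s-1}\le2\hat\delta$. Since $y\in C_{k_0}$, Lemma 1 shows that $D(y,q)\le2\hat\delta/\mu$.

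- If $\delta>\mu^{1/3}$, then $a=1$ and $N(\delta)=\delta^{-2}\log_2(2\delta^3/\mu)$. Lemma 4(iii) gives $L(y)\le2\rho+\rho\log(1+\delta^3/\mu)$.
- If $\tau\le\delta\le\mu^{1/3}$, then $a=(\mu/\delta^3)^{1/2}$. Lemma 4(i) gives $L(y)\le2a\delta/\mu+\rho/a=258(\mu\delta)^{-1/2}$.
- If $\delta<\tau$, then $a=\mu^2m^3$. Lemma 4(i) gives $L(y)\le2m+m\log(1+256\tau^2/\delta^2)$.

Each of these bounds is $O(N(\delta))$. □

To add up the stages, we need two properties of $N$. First, $\delta^2N(\delta)$ is nondecreasing on $(0,1]$, as one checks in each range of (2). Second,

$$\sqrt\delta\,N(\delta)\le2\sqrt{\delta'}\,N(\delta')\quad\text{for }\tau\le\delta'\le\delta\le1. \tag{9}$$

Indeed, $\sqrt\delta N(\delta)$ is constant in the middle range. In the first range, multiplying $\delta$ by $t\ge1$ multiplies this quantity by at most $t^{-3/2}\log_2(2t^3)\le2$.

Fix $0<\epsilon\le1$, and let $s$ be the first index with $\delta_s\le\epsilon$. Put $\hat\epsilon:=\max\{\epsilon,\tau\}$, so that $N(\hat\epsilon)\le N(\epsilon)$. We split $\sum_{j=1}^sN(\delta_j)$ into three parts.

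- For $j<s$ with $\delta_j\ge\tau$, the tolerances halve and are at least $\hat\epsilon$. By (9), these terms total at most $2N(\hat\epsilon)/(1-2^{-1/2})\le7N(\epsilon)$.
- For $j<s$ with $\delta_j<\tau$, we have $N(\delta_{j+1})=2N(\delta_j)$ and $N(\delta_j)\le N(\epsilon)$. These terms total at most $2N(\epsilon)$.
- If $\delta_{s-1}\ge\tau$, then $\epsilon/2<\delta_s\le\epsilon$, so $N(\delta_s)\le4N(\epsilon)$. Otherwise $N(\delta_s)=2N(\delta_{s-1})\le2N(\epsilon)$.

The sum is thus at most $13N(\epsilon)$. By Lemma 5, there is an absolute constant $c_1$ such that $\Delta_k\le\epsilon$ for all $k\ge1+c_1N(\epsilon)$.

For $k\ge2$ put $\epsilon:=4c_1^2/(\mu(k-1)^2)$. If $\epsilon\le1$, then $\Delta_k\le\epsilon$ by (3). Otherwise $\Delta_k\le2<2\epsilon$. Together with (5), this gives $\Delta_k=O(1/(\mu k^2))$ for all $k\ge1$.

Finally, $H_k\ge l_k$ both at $y^*$ and, by Lemma 2, at $y^{(k+1)}$. By Lemma 1 and (4), both points lie within $L_1$ distance $\sqrt{2\Delta_k/\mu}$ of $p^{(k)}$. We have proved our main result.

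**Theorem 1** *Assume (1), and let $\mu>0$. There are absolute constants $c_1,c_2$ such that the entropic center method satisfies*

$$\max_{y\in S}h_\mu(y)-h_\mu(\bar y^{(k)})\le\Delta_k\le\frac{c_2}{\mu k^2}\quad\text{for all }k\ge1,$$

*and $\Delta_k\le\epsilon$ whenever $0<\epsilon\le1$ and $k\ge1+c_1N(\epsilon)$. Moreover,*

$$\|y^{(k+1)}-y^*\|_1\le\sqrt{8\Delta_k/\mu},$$

*so that $y^{(k)}\to y^*$ and $\lim_k h_\mu(y^{(k)})=\max_{y\in S}h_\mu(y)$. The points $\bar x^{(k)}$ and $\bar y^{(k)}$ solve (P) and (D) to within $2(\Delta_k+m\mu)$.*

## 4. Worst case analysis

Throughout this section $0<\mu\le1/m$. A method knows $m,\mu,\epsilon$ and chooses each query in $S$ from the previous answers, with unlimited computation. Its output counts as one of its queries.

Our instances are built from an integer $1\le M\le m$ and a finite list of vectors $g^{(j)}\in[-1,1]^m$. We call the first $M$ coordinates *active*. Let $b_i:=3/4$ for active $i$, and $b_i:=-3/4$ otherwise. Take $f(x):=x$ on the convex hull $\mathcal X$ of the points $b+g^{(j)}/4$. Then (1) holds, and

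$$h(y)=b^Ty+\tfrac14\varphi(y),\qquad \varphi(y):=\min_j\,(g^{(j)})^Ty .$$

The oracle returns the first minimizing point in the list.

Let $u$ maximize $b^Ty+\mu B(y)$ on $S$. Then $b_i+\mu/u_i$ does not depend on $i$. Hence $u$ is constant on the active coordinates, and $u_i\le2\mu/3$ on the others. Since $m\mu\le1$, this gives $Mu_1\ge1/3$.

We also have $b^Tz+\mu B(z)=b^Tu+\mu B(u)-\mu D(z,u)$ on $\mathring S$. Consequently, for all $y\in S$ and $z\in\mathring S$,

$$h_\mu(y^*)-h_\mu(y)\ge\tfrac14(\varphi(z)-\varphi(y))-\mu D(z,u). \tag{10}$$

The first construction places nested cubes, as in [14], in a region where the barrier varies little. The gradual disclosure of random signs follows the idea of [2].

**Lemma 6** *Let $r\in\{1,2,4,\dots\}$ with $2r\le m$, and let $T\ge1$ be an integer. For every method, possibly randomized, there is an instance on which, with probability at least $1/2$, each of the first $\lfloor rT/2\rfloor$ queries has error at least*

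$$2^{-8T-10}\min\{r^{-1/2},\ 1/(\mu r^2)\}.$$

PROOF.
Put $M:=2r$ and $\theta:=\frac1{64}16^{-T}\min\{r^{-1/2},1/(\mu r^2)\}$. Let $R$ be a Hadamard matrix of order $r$, and let $A:=[R,\,-R,\,0]\in\Re^{r\times m}$. For independent uniform $\sigma^{(1)},\dots,\sigma^{(T)}\in\{-1,1\}^r$, define

$$v^{(s)}:=\theta\sum_{j=1}^s4^{-j}\sigma^{(j)},\qquad F_{s,i}(\zeta):=4^{-s}\big(|\zeta_i-v_i^{(s)}|-\tfrac12\theta4^{-s}\big),$$

and let $\varphi(y):=-\max_{1\le s\le T,\,1\le i\le r}F_{s,i}(Ay)$. Using $e^Ty=1$, we can write $\varphi$ as a minimum of linear forms with coefficients in $[-1,1]$. We list them in lexicographic order of $(s,i)$. Observe that

$$\|v^{(s')}-v^{(s)}\|_\infty\le\theta4^{-s}/3\quad\text{for }s'\ge s\ge0. \tag{11}$$

We first find a good point. The vector $\xi:=R^Tv^{(T)}/r$ satisfies $\|\xi\|\le\theta/3$ and $\|\xi\|_1\le\sqrt r\,\theta/3\le1/6$. Let $\xi^+$ and $\xi^-$ be its positive and negative parts. Obtain $z$ from $u$ by adding

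$$(\xi^+,\xi^-)-\frac{\|\xi\|_1}{2r}\,e$$

to the active coordinates. Since $u_1\ge1/(6r)$, we have $z\in\mathring S$ and $z\ge u/2$. Also $\|z-u\|\le\|\xi\|$, because subtracting the mean does not increase the norm. The inequality $t-1-\log t\le(t-1)^2$ for $t\ge1/2$ now gives

$$D(z,u)\le\|\xi\|^2/u_1^2\le4r^2\theta^2 .$$

Moreover $Az=v^{(T)}$, so $\varphi(z)\ge0$ by (11).

Next we disclose the signs as the queries arrive. For a query $y$, let $\zeta:=Ay$, and let $s$ be the first level with an undisclosed sign. Among its undisclosed indices, take the smallest $i$ maximizing $|\zeta_i-v_i^{(s-1)}|$, and disclose $\sigma_i^{(s)}$. Call this a *hit* if $\sigma_i^{(s)}$ is opposite to the sign of $\zeta_i-v_i^{(s-1)}$, with zero counted as positive. Repeat until there is a hit or no signs remain.

Suppose that a hit occurs at $(s,i)$. For every undisclosed index $j$ of level $s$,

$$|\zeta_i-v_i^{(s)}|=|\zeta_i-v_i^{(s-1)}|+\theta4^{-s}\ge|\zeta_j-v_j^{(s)}|,$$

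with strict inequality if $j<i$. The equality also shows that $d:=\|\zeta-v^{(s)}\|_\infty\ge\theta4^{-s}$. For $s'>s$ and any $j$, (11) gives

$$F_{s',j}(\zeta)\le4^{-s}d/3<4^{-s}d/2\le\max_{i'}F_{s,i'}(\zeta).$$

Hence the oracle's answer is determined by the disclosed signs, and $\varphi(y)\le-\theta16^{-T}/2$. By (10), the error of $y$ is at least

$$\theta16^{-T}/8-4\mu r^2\theta^2\ge\theta16^{-T}/16,$$

which is the claimed bound.

Fix the random choices of the method, and extend its run by arbitrary queries if necessary. Since the answers depend only on disclosed signs, each disclosure is a hit with conditional probability $1/2$. The total number of hits is therefore binomial with $rT$ trials, and it is at least $rT/2$ with probability at least $1/2$. In that event each of the first $\lfloor rT/2\rfloor$ queries ends in a hit. Averaging provides a fixed choice of signs with the stated property. □

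A second construction supplies the logarithm in the first range of (2).

**Lemma 7** *Let $K\ge1$ and $M\le m$ be integers, let $0<\gamma\le1$, and suppose that $16K\exp(\gamma^2K)\le M$. For every deterministic method there is an instance on which each of the first $K$ queries has error at least $\gamma/48-\mu M$.*

PROOF.
The vectors $g^{(k)}$ will vanish outside the active coordinates, so we work in $\Re^M$. Start with $w^{(0)}:=e/M$. After the $k$-th query, consider the polytope of all $g\in[-1,1]^M$ orthogonal to

- the active parts of $y^{(1)},\dots,y^{(k)}$;
- the vectors $e$, $w^{(k-1)}$ and $W^{(k-1)}w^{(k-1)}$;
- the vectors $W^{(k-1)}g^{(j)}$ for $j<k$.

Let $g^{(k)}$ be a vertex of this polytope, and put $w^{(k)}:=w^{(k-1)}+\gamma W^{(k-1)}g^{(k)}$.

We have $(g^{(j)})^Ty^{(k)}=0$ for all $j\ge k$. So the first minimizer at $y^{(k)}$ has index at most $k$, and the answers can be given consistently as the list grows. It also follows that $\varphi(y^{(k)})\le0$.

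By the orthogonality conditions, $w^{(k)}$ is a probability vector and $\|w^{(k)}\|^2\le(1+\gamma^2)\|w^{(k-1)}\|^2$. Thus $\|w^{(k)}\|^2\le\exp(\gamma^2K)/M\le1/(16K)$ for $k\le K$.

The polytope is defined by at most $2k+2\le4K$ equations, so its vertex $g^{(k)}$ has at most $4K$ entries different from $\pm1$. By the Cauchy–Schwarz inequality, these coordinates carry at most half the mass of $w^{(k-1)}$. Therefore

$$(g^{(k)})^Tw^{(K)}=(g^{(k)})^Tw^{(k)}=\gamma\sum_iw_i^{(k-1)}(g_i^{(k)})^2\ge\gamma/2 .$$

Let $z$ equal $Mu_1(w^{(0)}+w^{(K)})/2$ on the active coordinates and $u$ elsewhere. Then $\varphi(z)\ge\gamma/12$. Since $z\ge u/2$ and $\sum_i(z_i/u_i-1)=0$, we have $D(z,u)\le M\log2\le M$. The claim follows from (10). □

Now let $0<\epsilon\le1/100$, and let $K$ be an integer with $1\le K\le2^{-46}N(\epsilon)$.

Suppose first that $\epsilon\le\nu^{1/3}$. Put $\hat\epsilon:=\max\{\epsilon,\tau\}$ and $\hat N:=N(\hat\epsilon)=(\nu\hat\epsilon)^{-1/2}$. Note that $\hat N\le\min\{m,\hat\epsilon^{-2}\}$.

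- If $K\le2^{-40}\hat N$, use Lemma 6 with $T=1$ and $2K\le r<4K$. Then $2r\le m$, and both $r^{-1/2}$ and $1/(\mu r^2)$ exceed $2^{19}\hat\epsilon$. The errors exceed $\epsilon$.
- Otherwise $N(\epsilon)>64\hat N$. Hence $\epsilon<\tau$, $\hat N=m$ and $\Lambda:=\log_2(2\tau/\epsilon)>64$. Use Lemma 6 with $m/4<r\le m/2$ and $T=\lceil2K/r\rceil$. Then $8T+10\le18+2^{-40}\Lambda<\Lambda-1$, and $\min\{r^{-1/2},1/(\mu r^2)\}\ge\tau$. The errors exceed $2^{1-\Lambda}\tau=\epsilon$.

Suppose next that $\epsilon>\nu^{1/3}$. Put

$$\chi:=\min\{m\epsilon^2,\epsilon^3/\nu\}\ge1,\qquad M:=\lfloor\chi/\epsilon^2\rfloor,\qquad \gamma:=100\epsilon .$$

Then $\chi/(2\epsilon^2)\le M\le m$ and $\mu M\le\epsilon$. From $K\epsilon^2\le2^{-46}\log_2(2\chi)$ we obtain

$$32K\epsilon^2\exp(\gamma^2K)\le2^{-40}\sqrt\chi\,\sqrt{2\chi}\le\chi .$$

So Lemma 7 applies, and the errors are at least $(100/48-1)\epsilon>\epsilon$. This establishes the counterpart of Theorem 1.

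**Theorem 2** *Let $0<\mu\le1/m$ and $0<\epsilon\le1/100$, and let $K$ be an integer with $1\le K\le2^{-46}N(\epsilon)$. For every deterministic method there is an instance satisfying (1) on which each of the first $K$ queries has error greater than $\epsilon$. If also $\epsilon\le\nu^{1/3}$, the same holds for every randomized method with probability at least $1/2$.*

## 5. Concluding remarks

For $\mu\le1/m$ and $\epsilon\le1/100$, Theorems 1 and 2 show that the deterministic oracle complexity of $(\mathrm D_\mu)$ is of exact order $N(\epsilon)$. In particular, the rate $1/(\mu k^2)$ is sharp when $\mu\le1/m$ and $\mu^{-2/3}\le k\le m/8$. There Lemma 6, with $T=1$ and $2k\le r<4k$, gives an error of at least $2^{-22}/(\mu k^2)$.

The connection with [3] comes from the inequalities $\|v\|_1\le\|P^{-1/2}v\|$ and $\|P^{-1/2}(y-p)\|_1\le2\sqrt{D(y,p)}$. After scaling by $P^{-1/2}$, the function $h$ is Euclidean Lipschitz, and the level sets of Lemma 1 lie in a small $L_1$ ball. This suggests another route to the middle range of (2), with additional logarithmic factors. The functional $Z$ avoids those factors and handles all three ranges.

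Our results have three limitations.

- The middle range concerns accuracies $\epsilon\le m\mu$. Its polynomial gain therefore applies to $(\mathrm D_\mu)$, the subject of the theorem in [16], and does not carry over to (D) by taking $\mu$ of order $\epsilon/m$.
- We have not determined the exact complexity for $\mu>1/m$, where only the upper bound is proved.
- Step 2 requires an approximate expectation under a log-concave density, and we have not analyzed its cost. We do not know whether an iteration as cheap as that of Sturm and Zhang can attain the same rate.
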